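\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\boldsymbol{c}_\Sigma}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\slp}{\mathrm{sl}}

\begin{document}

\title{Graded temporal attribute implications and\\
  one-counter parity games with real weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Parameterizations by isotone Galois connections cover both graded and
  temporal if-then rules. We study the parameterization which combines the
  two: multiples by all degrees of a continuous t-norm, together with shifts
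  of integer time. Antecedents and consequents are finite unions of geometric
  progressions of degrees, so a rule may refer to the entire past or future.
  We prove that the closure of such a set under a finite theory is again such
  a set. For finite ordinal sums of the three basic t-norms with rational
  endpoints, and rational degrees, the closure is computable and entailment
  is decidable. For finite theories of finite formulas, the finitary
  Armstrong-style calculus is complete under every continuous t-norm.

  These results follow from a theorem on parity games with real weights on
  one-counter graphs. Their values are ultimately arithmetic in the counter,
  and they are computable whenever the signs of integer combinations of the
  weights are. In particular, energy parity games with one integer resource
  are decidable on one-counter automata.
\end{abstract}

\section{Introduction}
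Vychodil~\cite{Vy:Cs} showed that two extensions of attribute implications
have a common theory. In the \emph{graded} extension~\cite{BeVy,Vy:Pa}, a rule
remains valid when both its sides are multiplied by a truth degree. In the
\emph{temporal} extension~\cite{TrVy}, it remains valid when both its sides
are shifted in time. Multiples and shifts are lower adjoints of isotone Galois
connections, and in both cases entailment is described by a closure operator
parameterized by these connections.

The common theory makes it possible to use both parameterizations at once, and
thus to reason about degrees which change in time. It does not say whether the
resulting closures have finite descriptions, or whether entailment can be
decided. A derivation now moves in two directions, time and degree. Under the
product t-norm both are infinite, and the degrees $\frac12$ and $\frac13$
already generate a dense set. A rule may raise a degree as well as lower it,
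and it may act both forward and backward in time.

We answer these questions for all continuous t-norms. Call a graded set of
time-annotated attributes \emph{regular} if it is a finite union of geometric
progressions of degrees placed on arithmetic progressions of time points. We
prove the following.
\begin{enumerate}
\item The closure of a regular set under finitely many implications between
  regular sets is regular. If the t-norm and the degrees are rational in the
  sense of Section~\ref{sec:prelim}, then the closure is computable,
  entailment is decidable, and degrees of entailment are computable rational
  numbers (Theorem~\ref{th:main}).
\item For finite theories of finite formulas, the inference rules
  of~\cite{Vy:Cs} are complete without any infinitary rule, although the
  underlying lattice is not algebraic (Theorem~\ref{th:compl}).
\item Consider a game on the configuration graph of a one-counter automaton,
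  in which a terminating play pays the sum of its real weights and an infinite
  play pays $\pm\infty$ according to a parity condition. Its value is
  ultimately arithmetic in the counter. The value is computable if the signs
  of integer combinations of the weights are (Theorem~\ref{th:game}).
\end{enumerate}
The third result is the core of the paper. It also shows that energy parity
games on one-counter automata are decidable, and so is fair simulation by
one-counter nets (Corollary~\ref{cor:energy}).

On the side of if-then rules, Triska and Vychodil~\cite{TrVy} proved
decidability for finite temporal formulas with two truth degrees. Graded rules
with rational degrees and without time are studied in~\cite{Vy:Ra}. Linear
temporal logic with the G\"odel t-norm is decidable~\cite{AgDiFeMc}, but there
only the order of the degrees matters.

On the side of games, the closest result is due to Abdulla et
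al.~\cite{AbEtAl}. They proved that energy games on one-counter automata are
decidable for one integer resource, with no parity condition. They also proved
undecidability for two resources and for pushdown graphs. Their positive
result builds on the belt theorem for simulation of one-counter
nets~\cite{JaMoSa,HoLaMaTo,JaOsSa}. Energy parity games on finite graphs were
solved by Chatterjee and Doyen~\cite{ChDo}. We are not aware of earlier
decidability results for energy games on one-counter graphs with a parity
condition or with incommensurable weights. Each of these removes an argument
available in the integer case. With incommensurable weights, bounded values
need not repeat. With a parity condition, neither player has to win in finite
time, so there is no evident semi-decision procedure for either answer. Both
occur in our setting: the weights are logarithms of degrees, and infinite
antecedents require two priorities.

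Several ideas in the proofs are borrowed. Our payoffs are the additive form of
the quantitative parity games of~\cite{FiGrKa}, where priorities are also
removed one at a time. Following two translated positions along a common path
is the ``vector travel'' of~\cite{JaMoSa,JaOsSa}. The periodicity of
sup-norm nonexpansive maps is a standard tool for min-max
functions~\cite{LeNu}. Cutting out a segment between two levels of the same
type goes back to two-way automata~\cite{Sh}. The main new steps are a bound on
the number of places where the value departs from arithmetic behavior
(Lemma~\ref{le:defects}) and a bound on the distance of the value from a
linear function (Lemma~\ref{le:intercept}).

Section~\ref{sec:prelim} collects the notions and results we use, and
Section~\ref{sec:def} introduces the combined parameterization. Games are
treated in Section~\ref{sec:games} and applied to closure operators in
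Section~\ref{sec:props}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Continuous t-norms}
Let $\otimes$ be a continuous t-norm on $L=[0,1]$. If $a$ is idempotent, then
$a\otimes d=a\wedge d$ for all $d$. By the Mostert--Shields theorem,
see~\cite{KMP}, each non-idempotent degree lies inside an interval $[a,b]$
with idempotent endpoints which has one of two forms. In a \emph{product
interval}, a decreasing bijection onto $[0,\infty]$ turns $\otimes$ into
addition. In a \emph{\L ukasiewicz interval}, a decreasing bijection onto
$[0,1]$ turns $\otimes$ into addition truncated at~$1$. We call the image of a
degree its \emph{cost}.

We call $\otimes$ \emph{rational} if there are finitely many such intervals,
their endpoints are rational, and the cost of $d$ is $-\log\frac{d-a}{b-a}$ or
$\frac{b-d}{b-a}$, respectively. The product, \L ukasiewicz, and G\"odel
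t-norms are rational.

Inclusion, union, and the multiples $c\otimes A$ of $\mathbf{L}$-sets (maps
into $L$) are defined pointwise. An $\mathbf{L}$-set is \emph{finite} if it is
non-zero at finitely many points.

\subsection{Parameterized closure structures}
Let $S$ be a monoid of isotone Galois connections $\langle\ff,\bg\rangle$ on
the $\mathbf{L}$-sets in some universe, so that $\ff(A)\subseteq M$ iff
$A\subseteq\bg(M)$. Following~\cite{Vy:Pa,Vy:Cs}, $M$ is a \emph{model} of a
formula $A\Rightarrow B$ if $\ff(A)\subseteq M$ implies $\ff(B)\subseteq M$
for all $\langle\ff,\bg\rangle\in S$. The models of a theory $\Sigma$ are
closed under intersections and under all the maps $\bg$. Hence there is a
least model $\cl(A)$ containing $A$, and $\cl$ is an $\mathbf{S}$-closure
operator.

We write $\Sigma\models A\Rightarrow B$ if each model of $\Sigma$ is a model
of $A\Rightarrow B$. This holds iff $B\subseteq\cl(A)$. The \emph{degree of
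entailment} of $A\Rightarrow B$ is the greatest $c$ such that
$c\otimes B\subseteq\cl(A)$.

\subsection{Determinacy and nonexpansive maps}
Besides the ergodic theorems of Poincar\'e and Birkhoff, we use three
published results.
\begin{itemize}
\item[(F1)] In a turn-based game of perfect information with countably many
  moves and a Borel winning set, one of the players has a winning
  strategy~\cite{Ma}.
\item[(F2)] In a parity game with finitely many priorities, on a finite or
  infinite graph, each position is won by one of the players. Each player has
  a single positional strategy which wins from all of his winning
  positions~\cite{Zi}.
\item[(F3)] Let $X\subseteq\R^m$ be compact and let $f\colon X\to X$ be
  nonexpansive in the sup-norm. Then each orbit of $f$ converges to a periodic
  orbit (a theorem of Weller), whose period is at most $(2m)^m$.
  See~\cite{BlWi} and~\cite[Chapter~4]{LeNu}.
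\end{itemize}

\section{Graded temporal attribute implications}\label{sec:def}
Let $Y$ be a finite set of attributes. We consider $\mathbf{L}$-sets in
$Y\times\Z$ and read $A(y,t)$ as the degree to which $y$ is present at
time~$t$. For $s\in\Z$, put $A^{+s}(y,t)=A(y,t-s)$.

\begin{definition}
  The \emph{graded temporal parameterization} consists of the connections
  $\ff(A)=c\otimes A^{+s}$, $\bg(M)=c\rightarrow M^{+(-s)}$ for all $c\in L$
  and $s\in\Z$, where $\rightarrow$ is the residuum of $\otimes$.
\end{definition}

These connections form a monoid. From now on, models and closures refer to it.

\begin{definition}
  Let $y\in Y$, $t,p\in\Z$, and $d,c\in L$. For $p\neq0$, the \emph{ray}
  $\langle y,t,p,d,c\rangle$ is the $\mathbf{L}$-set which assigns
  $d\otimes c^k$ to $(y,t+kp)$ for each $k\in\N$, and $0$ to all other points.
  Powers are taken with respect to $\otimes$. For $p=0$, the ray only assigns
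  $d$ to $(y,t)$. An $\mathbf{L}$-set is \emph{regular} if it is a finite
  union of rays. A formula is regular (finite) if both its sides are.
\end{definition}

Finite $\mathbf{L}$-sets are regular. Rays with $c=1$ express conditions such
as ``at all future times'' or ``on every seventh day in the past.''

\begin{example}
  Take the product t-norm, $c>0$, and the formulas
  \begin{align*}
    \{(y,0)^1\}\Rightarrow\{(y,1)^c\}, &&
    \langle y,0,1,1,0.9\rangle\Rightarrow\{(z,0)^1\}.
  \end{align*}
  The closure of $\{(y,0)^1\}$ gives $y$ the degree $c^t$ at each time
  $t\geq0$. Thus rays arise already from finite formulas. The degree of $z$ at
  time $t\geq0$ is $\inf_k\min(1,c^{t+k}/0.9^k)$. It equals $c^t$ if
  $c\geq0.9$, and $0$ otherwise. So the closure is not continuous in the
  degrees used in $\Sigma$, and it cannot be approximated by rounding them.
\end{example}

\section{Properties of one-counter games}\label{sec:games}

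\begin{definition}
  A \emph{one-counter game} has a finite set $Q$ of states, each owned by Min
  or Max, and finite sets $E_0$ and $E_+$ of transitions. A transition from
  $q$ to $q'$ has a \emph{displacement} $d\in\{-1,0,1\}$, a \emph{weight}
  $w\in\R$, and a \emph{priority} in $\N$. A \emph{position} is a pair
  $(q,t)\in Q\times\N$, and $t$ is its \emph{level}. The owner of $q$ moves
  from $(q,t)$ to $(q',t+d)$, using $E_+$ if $t>0$ and $E_0$ if $t=0$.
  Transitions in $E_0$ have $d\geq0$. They may also lead to a terminal
  position $\bot$, which we place on level~$0$.

  A play which reaches $\bot$ has the sum of its weights as its \emph{payoff}.
  A player who cannot move from another position loses. An infinite play is
  won by Min iff the largest priority occurring infinitely often is even.
  Plays won by Min have payoff $-\infty$ and those won by Max have payoff
  $+\infty$.
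\end{definition}

The \emph{value} $v(x)$ of a position $x$ is the infimum of the reals $r$ such
that Min can keep the payoff at most $r$. By (F1), Max can keep the payoff
above any $r<v(x)$. Clearly $v(\bot)=0$ and, for $x\neq\bot$,
\begin{align}
  v(x)=\min\,(w+v(x')) \quad\text{or}\quad v(x)=\max\,(w+v(x')),
  \label{eq:local}
\end{align}
according to the owner of $x$, where $x\to x'$ ranges over the moves from $x$
and $w$ is the weight of the move. A position is \emph{finite} if its value
is. The \emph{slack} of a move from a finite position is $w+v(x')-v(x)$. The
move is \emph{tight} if its slack is~$0$.

A sequence $z\colon\N\to\R\cup\{\pm\infty\}$ is \emph{ultimately arithmetic}
if there are $T\geq0$, $P\geq1$, and reals $\lambda_0,\ldots,\lambda_{P-1}$
such that
\begin{align}
  z(t+P)=z(t)+\lambda_{t\bmod P}\quad\text{for all }t\geq T.
  \label{eq:ua}
\end{align}
It is given by its first $T+P$ terms and the $\lambda_i$. A function on
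positions is ultimately arithmetic if it is so in each state.

Let $\Gamma\neq\{0\}$ be a finitely generated subgroup of $\R$ containing the
weights. We call $\Gamma$ \emph{effective} if the sign of an integer
combination of its generators is computable. Examples are $\Z$ and any group
generated by finitely many logarithms of positive rationals. All claims of
computability below assume that $\Gamma$ is effective; the other claims do
not. Minima, maxima, and comparisons of ultimately arithmetic sequences over
an effective $\Gamma$ are computable.

After scaling, we may assume that $1\in\Gamma$ and that all weights lie in
$[-1,1]$. \emph{All constants implicit in $O(\cdot)$ are computable from the
game.} Our aim is to compute a finite list of functions which contains~$v$.

\subsection{Tight strategies and profiles}

\begin{lemma}\label{le:basic}
  {\rm(i)} Let $s,s'\in\N$ and $\lambda\in\R$. If $v(q,s')\leq v(q,s)+\lambda$
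  for all $q$, then $v(q,s'+t)\leq v(q,s+t)+\lambda$ for all $q$ and all
  $t\geq0$.

  {\rm(ii)} Let $X$ be a set of finite non-terminal positions such that the
  non-zero slacks of moves from $X$ are bounded away from $0$. Then there are
  positional strategies $\sigma$ for Min and $\tau$ for Max on $X$ which
  choose tight moves and have the following property. Each infinite tight path
  in $X$ which follows $\sigma$ is won by Min, and each one which follows
  $\tau$ is won by Max.
\end{lemma}
\begin{proof}
  (i) Take a strategy which keeps the payoff from $(q,s+t)$ at most $r$, and
  let Min copy it from $(q,s'+t)$ until level $s'$ is reached. If this never
  happens, Min wins. If it happens in a state $q'$ with accumulated weight
  $w$, then $v(q',s)\leq r-w$, and so $v(q',s')\leq r-w+\lambda$. Hence Min
  can keep the payoff below $r+\lambda+\varepsilon$ for any $\varepsilon>0$.

  (ii) Let $\delta>0$ be a lower bound on the absolute values of the non-zero
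  slacks. Consider the parity game on $X$ in which only tight moves are
  allowed and Min wins when the play leaves $X$. Suppose that Max wins it from
  $x$. In the original game, let him use the same strategy as long as Min
  makes tight moves. After the first other move, the accumulated weight plus
  the current value is at least $v(x)+\delta$. Thus Max can keep the payoff
  above $v(x)+\delta/2$, which is impossible. So Min wins everywhere, and (F2)
  gives $\sigma$. The case of $\tau$ is symmetric.
\end{proof}

Note that the play of $\sigma$ against $\tau$ must leave $X$, and that it
repeats no position before it does.

\begin{lemma}\label{le:lip}
  After a computable renaming of the positions, we may assume that there is a
  computable integer $K\geq1$ with the following property. For each state $q$,
  either $v(q,t)$ has the same infinite value for all $t\geq1$, or it is
  finite and $|v(q,t+1)-v(q,t)|\leq K$ for all $t\geq1$.
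\end{lemma}
\begin{proof}
  Put $n=|Q|$ and $h=(2n+2)^n$. Apply Lemma~\ref{le:basic}\,(ii) to the finite
  positions on levels $1,\ldots,h+1$. Each of them has a tight path of length
  at most $n(h+1)$ to level $0$ or $h+2$. Label it by the end of this path,
  and label the other positions by their infinite values. There are $2n+2$
  labels, so two of the $h+1$ levels have the same labeling. Their infinite
  values agree, and their finite values differ by at most $2n(h+1)$. By
  Lemma~\ref{le:basic}\,(i), for $t\geq h$ the values $v(q,t)$ and $v(q,t+h!)$
  are equal and infinite, or differ by at most $K=2n(h+1)h!$.

  Now treat each block of $h!$ consecutive levels, starting at level $h$, as
  one level, and keep the offset in the state. Add the levels below $h$ to the
  new level $0$ by means of extra states which have no transitions in $E_+$.
\end{proof}

We fix the game obtained in this way and put $n=|Q|$. Let $Q_{\mathrm f}$ be
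the set of states whose values on positive levels are finite.

\begin{definition}
  Let $u\colon R\times J\to\R$, where $R\subseteq Q$ and $J$ is an interval of
  integers, and let $k\in\Z$. A \emph{$k$-step} from $(q,t)$ to $(q',t+d)$ is
  a transition in $E_+$ from $q$ to $q'$, with displacement $d$ and weight
  $w$, such that
  \begin{align}
    u(q,t)\geq w+u(q',t+d), &&
    u(q,t+k)\leq w+u(q',t+k+d).
    \label{eq:step}
  \end{align}
  We call $u$ a \emph{profile} if $J$ is finite, $|u(q,t+1)-u(q,t)|\leq K$
  throughout, and the following holds for every $k$. From each position with
  level in $J\cap(J-k)$, a path of $k$-steps leads to the first or last level
  of $J\cap(J-k)$.
\end{definition}

Translates of profiles, and their restrictions to subintervals, are profiles.
We always take the paths to be simple. Put $D_k(q,t)=u(q,t+k)-u(q,t)$.
By~\eqref{eq:step}, $D_k$ does not decrease along a $k$-step, and it stays the
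same iff both inequalities are equalities. A $k$-step changes each of
$u(q,t)$ and $u(q,t+k)$ by at most $1+2|k|K$.

\begin{lemma}\label{le:profile}
  For each finite interval $J$ of positive levels, the restriction of $v$ to
  $Q_{\mathrm f}\times J$ is a profile.
\end{lemma}
\begin{proof}
  Take $\sigma$ and $\tau$ for $X=Q_{\mathrm f}\times J$. From $(q,t)$, use
  the transition $\sigma(q,t)$ if Min owns $q$, and $\tau(q,t+k)$ otherwise.
  This is a $k$-step: one inequality in~\eqref{eq:step} is an equality and the
  other follows from~\eqref{eq:local}. Suppose that the walk never reaches an
  end of $J\cap(J-k)$. Since $D_k$ takes finitely many values, it is
  eventually constant on the walk. From then on, the walk is tight and follows
  $\sigma$, while its translate by $k$ is tight and follows $\tau$. The two
  paths have the same priorities and different winners, a contradiction.
\end{proof}

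\subsection{Defects}
Put
\begin{align*}
  p=\bigl((2n^2)^{n^2}\bigr)!, && e=(2n)^n, && P=(pe)!.
\end{align*}
Let $\Lambda$ be the finite set of the ratios $-w/d$, where $w$ and $d\neq0$
are the total weight and displacement of a sequence of at most $np$
transitions. Then $P\Lambda\subseteq\Gamma$. Let $\Delta>0$ be a rational
lower bound on the distances between distinct elements of $\Lambda$.

The \emph{slope} of a position is $\slp(q,t)=D_P(q,t)/P$, whenever this is
defined. Note that $|\slp|\leq K$. A position with a slope is a \emph{defect}
if its slope is not in $\Lambda$, or if $\slp(q,t-1)$ is defined and differs
from $\slp(q,t)$. Let $I(\ell)$ be the largest number of defects in a profile
with at most $\ell$ levels.

The function $I$ is computable. Indeed, being a profile on a given domain with
a given number of defects is a Boolean combination of linear inequalities in
the values of $u$. Their coefficients are integers and their constant terms
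lie in $\Gamma$, so Fourier--Motzkin elimination applies.

\begin{lemma}\label{le:density}
  $I(\ell)/\ell\to0$ as $\ell\to\infty$.
\end{lemma}
\begin{proof}
  Suppose not. Then there are arbitrarily long profiles on a fixed set $R$ of
  states with at least $\eta>0$ defects per level on average. Encode a level
  $t$ by the differences $u(q,t)-u(q',t)\in[-\infty,\infty]$, the increments
  $D_1(q,t)\in[-K,K]$, and the number of defects on that level. These codes
  lie in a compact metric space. Average over the shifts of each encoded
  profile and pass to a weak limit. We get a shift-invariant probability
  measure on two-sided sequences of codes, with at least $\eta$ expected
  defects per level. By the theorems of Poincar\'e and Birkhoff, its support
  contains a sequence $\xi$ which is recurrent in both directions and has a
  positive frequency of defects. As a point of the support, $\xi$ is the limit
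  of the codes of profiles $u_j$ whose intervals exhaust~$\Z$.

  Call two states equivalent if their difference in $\xi$ is finite. This does
  not depend on the level. Fix a class $C$. After subtracting a constant from
  each $u_j$, the $u_j$ converge pointwise on $C\times\Z$ to a function $u$.
  For a fixed $k$ and a fixed finite interval, the $k$-steps of $u_j$ in that
  interval cannot leave $C$ once $j$ is large.

  First, we show that $u$ is periodic up to a linear term. Put
  $f_k(t)=\max_{q\in C}(u(q,t+k)-u(q,t))$. Following $k$-steps in $u_j$ and
  passing to the limit gives
  \begin{align*}
    f_k(t)\leq\max(f_k(t_1),f_k(t_2))\quad\text{for }t_1\leq t\leq t_2.
  \end{align*}
  For any $s$, recurrence lets us choose $t_1$ and $t_2$ so that both terms on
  the right are arbitrarily close to $f_k(s)$. Hence each $f_k$ is constant.
  For the vectors $z_t=(u(q,t)-u(q',t))_{q,q'\in C}$, the distance
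  \begin{align*}
    \rho(k)=\|z_{t+k}-z_t\|_\infty=f_k+f_{-k}
  \end{align*}
  is therefore independent of $t$.

  The vectors $z_t$ are bounded. To see this, let $U=\{k;\,\rho(k)\leq1\}$.
  Choose finitely many $k_i$ such that each $z_k$ with $k\in U$ is within
  $\frac12$ of some $z_{k_i}$. By recurrence, there is $r$ with
  $\rho(r)\leq\frac12$ and $k_i+r>0$ for all $i$. Then each $k\in U$ has
  $k-(k_i+r)\in U$ for some $i$. Since $U$ is unbounded above, it has bounded
  gaps, and so $\rho$ is bounded.

  Now (F3) applies to the isometry $z_t\mapsto z_{t+1}$, extended to the
  closure of the orbit, and gives $\rho(p)=0$. Hence, for $\alpha=f_p/p$,
  \begin{align}
    u(q,t+p)=u(q,t)+p\alpha\quad\text{for all }q\in C,\ t\in\Z.
    \label{eq:per}
  \end{align}

  Second, we return to the profiles. Fix $J=[0,\ell]$ with $\ell>2np$. Take
  $j$ so large that no $k$-step of $u_j$ within $J$ leaves $C$, and each
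  $0$-step of $u_j$ within $C\times J$ is also a $0$-step of $u$. A simple
  path of $np$ such $0$-steps visits some state on two distinct levels which
  are congruent modulo $p$. With~\eqref{eq:per}, this gives $\alpha\in\Lambda$.

  The difference $u_j-u$ is constant along $0$-steps, so it takes at most $2n$
  values on $C\times J$. Thus its restrictions to the levels form at most $e$
  distinct vectors. For $k\in\{p,2p,\ldots,ep\}$, let $J_k$ be the set of
  levels $t\in J\cap(J-k)$ such that
  \begin{align*}
    u_j(q,t+k)-u_j(q,t)=k\alpha\quad\text{for all }q\in C.
  \end{align*}
  By the pigeonhole principle, each subinterval $[t,t+ep]$ of $J$ meets some
  $J_k$. Moreover, each $J_k$ is an interval. Indeed, between two of its
  levels, the $k$-steps give ``$\leq$'' in the displayed equality and the
  $(-k)$-steps give ``$\geq$''. So these $e$ intervals cover all but
  $(e+1)ep$ levels of $J$. Since $k$ divides $P$, no state in $C$ has a defect
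  on level $t$ if $[t-1,t+P]\subseteq J_k$.

  Therefore the number of defects of $u_j$ in $C\times J$ has a bound
  independent of $\ell$. Summing over the classes and letting $j\to\infty$, we
  see that defects have frequency $0$ in $\xi$, a contradiction.
\end{proof}

The next assertion improves this estimate to a constant.

\begin{lemma}\label{le:defects}
  There is a computable $N$ such that every profile has at most $N$ defects.
\end{lemma}
\begin{proof}
  Let $u$ be a profile on $R\times J$ with $m\geq1$ defects. We first show
  that they lie in $O(1)$ intervals of length $O(m)$.

  We consider only the levels on which slopes are defined. An \emph{up-step}
  is a $P$-step. A \emph{down-step} from $(q,t)$ to $(q',t')$ is a $(-P)$-step
  from $(q,t+P)$ to $(q',t'+P)$. The slope does not decrease along up-steps
  and does not increase along down-steps. Call two positions \emph{adjacent}
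  if their levels differ by at most $1$ and their values by at most $1+2PK$.
  Both kinds of steps join adjacent positions.

  A \emph{block} is a set $R'\times J'$, with $J'$ an interval, no position of
  which is adjacent to a position in $(R\setminus R')\times J'$. From each
  position in a block, an up-path and a down-path lead within the block to an
  end of $J'$. We prove the claim for the defects in any block, by induction
  on the number of elements of $\Lambda$ which occur in it as slopes. If there
  are none, then all its positions are defects and the claim is clear.

  Otherwise, let $\alpha$ be the largest such element and put
  $g(q,t)=u(q,t)-\alpha t$. Let $V$ be the set of the at most $2n$ values of
  $g$ on the two end levels of the block. Cut each row $\{q\}\times J'$ before
  each defect. This gives at most $n+m$ \emph{pieces}. The slope is constant
  on each piece, and a piece with slope outside $\Lambda$ is a single
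  position. On a piece with slope $\alpha$, the function $g$ is $P$-periodic,
  so it varies by $O(1)$.

  An up-path from a position with slope $\alpha$ visits only pieces of these
  two kinds. By jumping from the first to the last visit of a piece, we can
  enter each piece at most once. Hence
  \begin{align}
    \text{$g$ is within $O(m)$ of $V$ at each position with slope $\alpha$.}
    \label{eq:strip}
  \end{align}

  Call a level $t$ a \emph{contact} if some position of the block on level $t$
  has slope $\alpha$ and is adjacent to a position $x$ of the block with
  another slope. Suppose that $t$ is more than $2m+1$ levels from both ends of
  $J'$. Then $\slp(x)<\alpha$, because otherwise the up-path from $x$ would
  consist of more than $m$ defects. Among the first $2m$ positions of the
  down-path from $x$, at least $m$ are not defects. They lie within $2m$
  levels of $t$ and have slope at most $\alpha-\Delta$. By~\eqref{eq:strip},
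  their values of $g$ are within $O(m)$ of $V$.

  The whole block has only $O(m)$ positions with the last two properties.
  Indeed, fix a state and a residue modulo $P$. The sequence
  $g(q,t),g(q,t+P),\ldots$ rises only at defects, and thus by $O(m)$ in total.
  At each position in question it falls by at least $P\Delta$. It can do so
  only $O(m)$ times from within a given interval of length $O(m)$. It follows
  that there are only $O(1)$ contacts with pairwise distances exceeding $4m$.
  So the contacts lie in $O(1)$ intervals of length $O(m)$.

  On each of the $O(1)$ remaining intervals, a state in $R'$ has slope
  $\alpha$ either everywhere or nowhere. States of the first kind have no
  defects there after the first level. States of the second kind form a block
  with fewer slopes in $\Lambda$. This completes the induction.

  Consequently, $m\leq c\,I(cm)$ for a computable integer $c$. Cutting a
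  profile into parts with $\ell_0$ levels gives
  \begin{align*}
    I(\ell)\leq\lceil\ell/\ell_0\rceil\,\bigl(I(\ell_0)+n(P+1)\bigr).
  \end{align*}
  By Lemma~\ref{le:density}, a search finds $\ell_0$ with
  $I(\ell_0)+n(P+1)\leq\ell_0/(2c^2)$. Then $m\leq m/2+\ell_0/(2c)$, so we may
  take $N=\ell_0$.
\end{proof}

\subsection{Intercepts}
By Lemmas~\ref{le:profile} and~\ref{le:defects}, $v$ has at most $N$ defects
in $Q_{\mathrm f}\times[1,\infty)$. Hence $v$ is ultimately arithmetic. To
compute it, we must also bound the levels of the defects.

Along each residue class modulo $P$, the finite slacks of a transition
eventually form an arithmetic progression. So all non-zero slacks are bounded
away from $0$. From now on, $\sigma$ and $\tau$ are the strategies from
Lemma~\ref{le:basic}\,(ii) for the set of \emph{all} finite non-terminal
positions. There are finitely many slopes. Thus the proof of
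Lemma~\ref{le:profile} now shows that from each finite position on a positive
level, an up-path and a down-path lead to level~$1$.

The \emph{intercept} of a finite position on a positive level is
\begin{align*}
  \iota(q,t)=v(q,t)-t\cdot\slp(q,t).
\end{align*}
For finite positions on level $0$, including $\bot$, we put $\iota=v$.

\begin{lemma}\label{le:intercept}
  All intercepts are $O(1)$.
\end{lemma}
\begin{proof}
  We prove the upper bound. The lower bound follows by exchanging the players
  and negating the weights. Let $H$ be the largest finite value on levels $0$
  and~$1$.

  The defects cut the rows into at most $n+N$ pieces, and $\iota$ varies by
  $O(1)$ on each piece. In particular, the intercepts lie in $O(1)$ intervals
  of length $O(1)$. Levels are positive, so a down-step decreases $\iota$ by
  at most $O(1)$. Follow a down-path to level $1$, entering each piece at most
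  once as before. This gives
  \begin{align}
    \iota\leq H+O(1)\quad\text{at all finite positions.}
    \label{eq:top}
  \end{align}
  It remains to bound $H$. We prove the following claim.

  \smallskip
  \emph{From each integer $B\geq K$ one can compute $B'>B$ such that, if
  $H>B'$, then some intercept lies in $[H-B',H-B)$.}
  \smallskip

  Repeated use of the claim, with increasing $B$, gives any prescribed number
  of intercepts at any prescribed mutual distances, provided that $H$ exceeds
  a computable bound. Since the intercepts lie in $O(1)$ intervals of length
  $O(1)$, the claim implies $H=O(1)$.

  The \emph{type} of a level $\ell\geq1$ consists of two items. The first is
  the choice of transitions made by $\sigma$ on that level. The second is the
  set of triples $\langle q,i,q'\rangle$ such that some non-empty tight path
  following $\sigma$ leads from $(q,\ell)$ to $(q',\ell)$ and has largest
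  priority $i$. Let $\kappa$ be $P$ times the number of possible types.

  Call a finite position \emph{high} if its intercept is at least $H-B$. From
  $B$ we can compute a level $\ell_0>N+\kappa+2$ with the following property.
  \begin{itemize}
  \item[$(*)$] Let $(q,t)$ be high, with $t\geq\ell_0$ and slope
    $\alpha\in\Lambda$. Then each position within $\kappa+1$ levels of it,
    whose value is within $1+3\kappa K$ of $v(q,t)$, has slope at least
    $\alpha$.
  \end{itemize}
  Indeed, from such a position with a smaller slope, at most $N$ down-steps
  lead to a position with slope at most $\alpha-\Delta$. Its intercept is at
  least $H-B+t\Delta-O(1)$. For large $t$, this contradicts~\eqref{eq:top}.

  Put $\ell_1=\ell_0+(N+1)(\kappa+1)$. The interval $[\ell_0,\ell_1]$ contains
  $\kappa+1$ consecutive levels without defects. Among them are two levels
  $\ell$ and $\ell+k$ of the same type, where $0<k\leq\kappa$ and $P$ divides
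  $k$. Put $B'=B+1+2K(\ell_1+1)$, and suppose that the claim fails for it.
  Then every position with intercept at least $H-B'$ is high, and $\bot$ is
  not high.

  Start at a position with value $H$ on level $0$ or $1$, which is high. Let
  Max follow $\tau$. Let Min use the transition $\sigma(q,t)$ at $(q,t)$ if
  $t\leq\ell$, and $\sigma(q,t+k)$ if $t\geq\ell$. The two rules agree on
  level $\ell$. We show by induction that
  \begin{itemize}
  \item[(a)] all positions of this play are high, and all its moves are tight;
  \item[(b)] at each position $(q,t)$ of the play with $t\geq\ell$, the slope
    $\alpha$ is in $\Lambda$ and $D_k(q,t)=k\alpha$;
  \item[(c)] each move between levels at least $\ell$ remains tight when
    translated by~$k$.
  \end{itemize}
  A move from a level at most $\ell$ is tight by construction. It changes
  $\iota$ by at most $B'-B$, so it leads to a high position. On level $\ell$,
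  condition (b) holds because $[\ell,\ell+k]$ has no defects.

  Now consider a move from $(q,t)$ to $(q',t')$ with $t,t'\geq\ell$. As in
  Lemma~\ref{le:profile}, its translate by $k$ is a $(-k)$-step. Hence
  $D_k(q',t')\leq D_k(q,t)=k\alpha$, and the move changes the value by at most
  $1+2kK$. By $(*)$, the positions $(q',t'),(q',t'+P),\ldots,(q',t'+k-P)$ have
  slopes at least $\alpha$. Their average slope is $D_k(q',t')/k$, so all
  these slopes equal $\alpha$. Thus (b) holds at $(q',t')$, and both the move
  and its translate are tight. The intercept changes by at most $1+K$, so
  $(q',t')$ is high. This proves (a)--(c).

  By (a), the play never reaches $\bot$. It is infinite and tight and follows
  $\tau$, so Max wins it. If it eventually stays below level $\ell$, then it
  eventually follows $\sigma$, a contradiction. Otherwise, a suffix of it
  consists of moves between levels at least $\ell$ and of excursions from
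  level $\ell$ to lower levels and back. Translate the former by $k$. Replace
  each excursion from $(q,\ell)$ to $(q',\ell)$ by a tight path from
  $(q,\ell+k)$ to $(q',\ell+k)$ which follows $\sigma$ and has the same
  largest priority. Such a path exists because the two levels have the same
  type. By (c), the result is an infinite tight path following $\sigma$. Its
  largest recurring priority is unchanged, so Max wins it. This contradicts
  the choice of $\sigma$.
\end{proof}

\begin{lemma}\label{le:list}
  One can compute a finite list of ultimately arithmetic functions, with
  finite values in $\Gamma$, which contains $v$.
\end{lemma}
\begin{proof}
  By Lemma~\ref{le:intercept}, $v(q,t)=t\cdot\slp(q,t)+O(1)$. Let $(q,t)$ be a
  defect with $t>N+2$. If its slope is not in $\Lambda$, follow an up-path and
  a down-path from it. Otherwise, follow an up-path from that of $(q,t-1)$ and
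  $(q,t)$ which has the larger slope, and a down-path from the other one.
  Within $N$ steps we reach two positions with distinct slopes in $\Lambda$.
  Their levels and values differ by $O(1)$, so $t\Delta=O(1)$.

  Hence we can compute $T\geq1$ such that there are no defects on levels at
  least $T$. Increasing $T$, we may also assume that tight moves from these
  levels join positions with equal slopes. Tightness of moves between such
  levels is then invariant under translation by $P$.

  Consider the undirected graph on the finite positions with levels at most
  $T+P+1$. Its edges are the tight moves and the pairs $(q,t),(q,t+P)$ with
  $t\geq T$. From any finite position, the play of $\sigma$ against $\tau$
  reaches $\bot$. Reducing its levels above $T+P$ modulo $P$ shows that the
  graph is connected. So the value of each vertex is a sum of $O(1)$ terms,
  each of which is, up to sign, a weight or an element of $P\Lambda$. These
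  values, the choice of the infinite ones, and the final slopes in $\Lambda$
  determine $v$.
\end{proof}

\subsection{Computing the value}
We may let a transition \emph{exit with payoff $z$}, where $z$ is a sequence
satisfying~\eqref{eq:ua}. This means that the play ends and $z(t)$ is added to
the payoff, where $t$ is the level reached. An exit is simulated by additional
states as follows. Min chooses $i<T+P$ and decrements the counter $i$ times.
If $i\geq T$, he may then repeat a cycle of $P$ decrements with weight
$\lambda_{i\bmod P}$. Finally, he must use a transition in $E_0$ with weight
$z(i)$ leading to $\bot$. If $z(i)$ is infinite, this transition has weight
$0$ and leads to a state in which the appropriate player cannot move. All
these transitions have priority~$0$.

\begin{theorem}\label{th:game}
  The value of a one-counter game with weights in $\Gamma$ is ultimately
  arithmetic, and its finite values belong to $\Gamma$. From each finite
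  position, both players have optimal strategies. If\/ $\Gamma$ is effective,
  then the value is computable from the game.
\end{theorem}
\begin{proof}
  The first assertion is in Lemma~\ref{le:list}. An optimal strategy for Min
  follows $\sigma$ until Max makes a move which is not tight. It then switches
  to a strategy whose error is smaller than what Max has just given up. The
  case of Max is symmetric.

  We compute $v$ by induction on the largest priority $i$. Let $z$ be an
  ultimately arithmetic function on positions with $z(\bot)=0$. Modify the
  game so that a move of priority $i$ to a position $x$ exits with payoff
  $z(x)$, and let $F(z)$ be the value of the modified game. If $i=0$, then
  $F(z)$ is the right-hand side of~\eqref{eq:local} with $z$ in place of $v$.
  If $i>0$, then the modified game needs only priorities below $i$. In both
  cases $F(z)$ is computable.

  Any strategy which bounds the payoff in the original game gives the same
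  bound in the game modified by $v$. Hence $F(v)=v$. Suppose that $i$ is even,
  $F(z)=z$, and $r>z(x)$. From $x$, let Min follow a strategy which keeps the
  payoff of the modified game below $r$. When a move of priority $i$ leads to
  $x'$ with accumulated weight $w$, we have $z(x')<r-w$, and Min starts anew
  with the bound $r-w$. He wins if this happens infinitely often. Otherwise
  the payoff is below $r$. Thus $v\leq z$, and $v$ is the least ultimately
  arithmetic fixed point of $F$. Symmetrically, it is the greatest one if $i$
  is odd.

  It now suffices to compute $F(z)$ for each $z$ in the list from
  Lemma~\ref{le:list}, and to select the least or the greatest fixed point
  found.
\end{proof}

In an \emph{energy parity game} on a one-counter automaton, the players move
as above, but there is no terminal position. Min wins with \emph{initial
credit} $r\geq0$ if he wins the play and no partial sum of its weights exceeds
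$r$.

\emph{Fair simulation} is the simulation game between two automata with
B\"uchi acceptance in which an accepting run must be matched by an accepting
run. A \emph{one-counter net} is a one-counter automaton without zero tests.

\begin{corollary}\label{cor:energy}
  In an energy parity game on a one-counter automaton with weights in an
  effective group, the least sufficient initial credit is a computable,
  ultimately arithmetic function of the position. Fair simulation of a
  one-counter automaton by a one-counter net is decidable.
\end{corollary}
\begin{proof}
  Before each move, let Max exit with payoff $0$ if he wishes. Then Min wins
  with credit $r$ iff he can keep the payoff at most $r$. By
  Theorem~\ref{th:game}, this holds iff $r\geq v$.

  For fair simulation, let Min move in the net and treat its counter as his
  credit. Give a round priority $2$ if the net enters an accepting state, $1$
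  if only the other automaton does, and $0$ otherwise.
\end{proof}

\section{Properties of graded temporal closure operators}\label{sec:props}
Let $\Sigma$ be a finite set of regular formulas, let $A$ be regular, and put
$M=\cl(A)$. Only finitely many degrees $d,c$ occur in the descriptions of the
given rays. Choose idempotents $0=e_0<\cdots<e_h=1$ such that each interval
$[e_{j-1},e_j]$ is a product interval, a \L ukasiewicz interval, or a
\emph{neutral} interval, meaning that none of these degrees lies in its
interior. For a rational t-norm we take the $e_j$ to be the endpoints of its
intervals, together with $0$ and $1$. We determine $M$ one interval at a time,
starting with the lowest.

Fix $[a,b]=[e_{j-1},e_j]$ and put $\bar d=(d\vee a)\wedge b$. This map
preserves $\otimes$ and unions, so it sends rays to rays with degrees in
$[a,b]$. For $d\leq b$, we have $d\leq d'$ iff $d\wedge a\leq d'$ and
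$\bar d\leq\bar{d'}$. Hence, for $c\in[a,b]$ and any $\mathbf{L}$-sets $B$ and
$D$,
\begin{align}
  c\otimes B\subseteq D
  \quad\text{iff}\quad
  a\otimes B\subseteq D\ \text{ and }\ c\otimes\bar B\subseteq\bar D.
  \label{eq:slice}
\end{align}
The \emph{guard} of a formula $\varphi=(B\Rightarrow C)$ is the set
$G_\varphi=\{s\in\Z;\,a\otimes B^{+s}\subseteq M\}$.

\begin{lemma}\label{le:slice}
  $\bar M$ is the least map $D\colon Y\times\Z\to[a,b]$ such that
  $\bar A\subseteq D$ and
  \begin{align}
    c\otimes\bar B^{+s}\subseteq D\ \text{ implies }\
    c\otimes\bar C^{+s}\subseteq D
    \label{eq:guarded}
  \end{align}
  for all $\varphi=(B\Rightarrow C)\in\Sigma$, $s\in G_\varphi$, and
  $c\in[a,b]$.
\end{lemma}
\begin{proof}
  By~\eqref{eq:slice}, $\bar M$ has these properties. They are preserved by
  intersections, so there is a least such $D$, and $D\subseteq\bar M$. Put
  \begin{align*}
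    M'(x)=
    \begin{cases}
      M(x), &\text{if }M(x)<a,\\
      1, &\text{if }D(x)=b,\\
      D(x), &\text{otherwise.}
    \end{cases}
  \end{align*}
  Then $a\otimes M'=a\otimes M$ and $\bar{M'}=D$. Moreover, an
  $\mathbf{L}$-set is contained in $M'$ iff its $b$-multiple is.
  So~\eqref{eq:slice} gives $A\subseteq M'$.

  To see that $M'$ is a model of $\Sigma$, it suffices to consider multiples
  by $c\leq b$. For $c\leq a$, the condition is the same as for $M$. Let
  $c\in[a,b]$ and $c\otimes B^{+s}\subseteq M'$. Then $s\in G_\varphi$ and
  $c\otimes\bar B^{+s}\subseteq D$. Hence $a\otimes C^{+s}\subseteq M$ and
  $c\otimes\bar C^{+s}\subseteq D$, which gives $c\otimes C^{+s}\subseteq M'$.
  Therefore $M\subseteq M'$, and so $\bar M\subseteq D$.
\end{proof}

In a neutral interval, the sets $\bar A,\bar B,\bar C$ take only the values
$a$ and $b$. If $D$ satisfies the conditions of Lemma~\ref{le:slice}, then so
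does the map obtained by lowering all its values below $b$ to $a$. Thus
$\bar M$ is two-valued and does not depend on the t-norm inside $[a,b]$. We
treat such an interval as a product interval in which all costs are $0$ or
$\infty$.

We now pass to costs. A ray $\langle y,t,p,\bar d,\bar c\rangle$ assigns the
cost $\alpha+k\lambda$ to $(y,t+kp)$, where $\alpha$ and $\lambda$ are the
costs of $\bar d$ and $\bar c$. We omit the points of infinite cost. For
$u\colon Y\times\Z\to[0,\infty]$ and $\varphi=(B\Rightarrow C)$, put
\begin{align*}
  u^*(\varphi,s)=\sup\bigl(\{0\}\cup\{u(y,t+kp+s)-\alpha-k\lambda\}\bigr)
  \quad\text{if }s\in G_\varphi,
\end{align*}
where the second set ranges over all points of all rays of $\bar B$. Put
$u^*(\varphi,s)=\infty$ if $s\notin G_\varphi$.

If $u$ is the cost of $D$ and $s\in G_\varphi$, then $u^*(\varphi,s)$ is the
cost of the greatest $c$ which satisfies the premise of~\eqref{eq:guarded}. So
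the cost of $\bar M$ is the greatest $u$ such that
\begin{itemize}
\item[(U1)] $u$ is bounded above by the costs of the rays of $\bar A$ and, in
  a \L ukasiewicz interval, by $1$;
\item[(U2)] $u(y,t+kp+s)\leq\alpha+k\lambda+u^*(\varphi,s)$ for all
  $\varphi\in\Sigma$, all $s\in\Z$, and all points of all rays of $\bar C$.
\end{itemize}
In a \L ukasiewicz interval, the bound $u\leq1$ makes it unnecessary to
truncate the sums.

\begin{lemma}\label{le:translate}
  Suppose that the guards are ultimately periodic in both directions. Then
  one can construct a one-counter game which has positions $(y,t)$ and
  $(\varphi,s)$ for all $y\in Y$, $\varphi\in\Sigma$, and $t,s\in\Z$, such
  that $v(y,t)$ is the cost of $\bar M(y,t)$ and
  $v(\varphi,s)=v^*(\varphi,s)$.
\end{lemma}
\begin{proof}
  An integer is stored by keeping its absolute value in the counter and its
  sign in the state. At $(y,t')$, Min has two options. He may exit with one of
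  the bounds in (U1), each of which is ultimately arithmetic in both
  directions. Or he may choose $\varphi$ and a ray of its consequent with
  attribute $y$ and parameters $t,p,\alpha,\lambda$. He then subtracts $t$
  from the stored integer with weight $\alpha$, and subtracts $p$ any number
  of times with weight $\lambda$. This leads to a position $(\varphi,s)$.

  At $(\varphi,s)$, Max may exit, with payoff $0$ if $s\in G_\varphi$ and
  $+\infty$ otherwise. Or he may choose a ray of the antecedent, with
  attribute $y$ and parameters $t,p,\alpha,\lambda$. He then adds $t$ with
  weight $-\alpha$, adds $p$ any number of times with weight $-\lambda$, and
  enters the state $y$. Rays consisting of one point have no loops. The
  transitions in the loops of Max have priority $0$. All other transitions
  outside the exits have priority~$1$.

  A player who loops forever loses. It follows that
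  $v(\varphi,s)=v^*(\varphi,s)$, and that the values $v(y,t)$ are non-negative
  and satisfy (U1) and (U2).

  Conversely, let $u$ satisfy (U1) and (U2), and let $r<u(y,t)$. Max maintains
  $w+u(x)>r$ at all positions $x\in Y\times\Z$, where $w$ is the accumulated
  weight. If Min exits, then the payoff exceeds $r$ by (U1). If Min moves to
  $(\varphi,s)$, then by (U2) Max can either exit with payoff above $r$ or
  restore the inequality in finitely many moves. Every infinite play which
  follows this strategy is won by Max. Hence $u\leq v$.
\end{proof}

\begin{theorem}\label{th:main}
  Let $\otimes$ be a continuous t-norm, let $\Sigma$ be a finite set of
  regular formulas, and let $A$ and $B$ be regular.
  \begin{enumerate}
  \item[\rm(i)] The closure $\cl(A)$ is regular.
  \item[\rm(ii)] If $\otimes$ is rational and all rays are given by rational
    degrees, then a description of $\cl(A)$ by such rays is computable. The
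    degree of entailment of $A\Rightarrow B$ is rational and computable. In
    particular, $\Sigma\models A\Rightarrow B$ is decidable.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Add the trivial formula $\psi=(B\Rightarrow B)$ to $\Sigma$. For the lowest
  interval, all guards equal $\Z$. Suppose that the guards for $[a,b]$ are
  ultimately periodic in both directions. By Lemma~\ref{le:translate} and
  Theorem~\ref{th:game}, the sequences $v(y,\cdot)$ and $v(\varphi,\cdot)$ are
  ultimately arithmetic in both directions. By~\eqref{eq:slice} with $c=b$,
  the guard of $\varphi$ for the next interval is $\{s;\,v(\varphi,s)=0\}$.
  This set is again ultimately periodic in both directions, so the argument
  applies to all the intervals.

  Costs are non-negative, and so are their increments in~\eqref{eq:ua}. In a
  \L ukasiewicz interval the costs are bounded, so the increments are $0$.
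  Thus the restriction of $\bar M$ to the points where $\bar M>a$ is a finite
  union of rays. The union of these restrictions over all intervals is $M$.
  This proves~(i).

  Under the assumptions of (ii), the weights of each game lie in a group
  generated by finitely many rationals, or by finitely many logarithms of
  rationals. Such a group is effective, and the costs in it correspond to
  rational degrees. So all the steps above are computable. Finally, take the
  highest interval for which $0\in G_\psi$. By~\eqref{eq:slice}, the degree of
  entailment lies in this interval and has the cost $v(\psi,0)$.
\end{proof}

We now turn to provability. For finite formulas, write
$\Sigma\vdash A\Rightarrow B$ if $A\Rightarrow B$ has a finite proof from
$\Sigma$ by the rules of~\cite[Section~4.1]{Vy:Cs}, applied to finite
$\mathbf{L}$-sets:
\begin{enumerate}
\item infer $B\cup C\Rightarrow C$;
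\item from $A\Rightarrow B$ and $B\cup C\Rightarrow D$ infer
  $A\cup C\Rightarrow D$;
\item from $B\Rightarrow C$ infer $c\otimes B^{+s}\Rightarrow c\otimes C^{+s}$.
\end{enumerate}
Non-empty finite $\mathbf{L}$-sets are not compact, so a closure might a
priori reach a degree only in the limit. Optimal strategies exclude this.

\begin{theorem}\label{th:compl}
  Let $\otimes$ be a continuous t-norm, let $\Sigma$ be a finite set of finite
  formulas, and let $A$ and $B$ be finite. Then $\Sigma\vdash A\Rightarrow B$
  iff\/ $\Sigma\models A\Rightarrow B$.
\end{theorem}
\begin{proof}
  The rules are clearly sound. Call a degree $d$ \emph{derivable at} a point
  $x$ if $\Sigma\vdash A\Rightarrow\{x^d\}$. The first two rules yield
  transitivity and unions of consequents. So it suffices to show, by induction
  on $j$, that $M(x)\wedge e_j$ is derivable at each $x$. This is trivial for
  $j=0$. Consider $[a,b]=[e_{j-1},e_j]$ and a point $x$ with $M(x)>a$.

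  The value $v(x)$ in the game of Lemma~\ref{le:translate} is finite. Take an
  optimal strategy for Min. Since the antecedents are finite, Max has no
  loops, and he wins all infinite plays. So all plays following the strategy
  are finite, and by K\"onig's lemma they form a finite tree. The
  \emph{budget} at a node is $v(x)$ minus the accumulated weight. We prove the
  following by induction from the leaves. If a node at $x'\in Y\times\Z$ has a
  budget $r$ below the cost of $a$, then the degree with cost $r$ is derivable
  at~$x'$.

  If Min exits at this node, he does so by a ray of $\bar A$ with cost at most
  $r$, and the first rule applies. Otherwise, he moves with total weight
  $\gamma$ to some $(\varphi,s)$, where $\varphi=(B'\Rightarrow C')$. Since
  Max may exit there, we have $s\in G_\varphi$ and $r-\gamma\geq0$. Let $c$ be
  the degree with cost $r-\gamma$, and consider a point of
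  $c\otimes B'^{+s}$.

  If its degree is at most $a$, then it is also its degree in
  $a\otimes B'^{+s}\subseteq M$, and it is derivable by the induction on $j$.
  Otherwise, its cost is the budget after Max moves to that point, and it is
  derivable by the induction on the tree. Thus
  $\Sigma\vdash A\Rightarrow c\otimes B'^{+s}$. The third rule and
  transitivity give $\Sigma\vdash A\Rightarrow c\otimes C'^{+s}$, which yields
  the required degree at $x'$. At the root, we obtain the degree
  $M(x)\wedge b$.
\end{proof}

\section{Conclusion}\label{sec:concl}
The graded and the temporal parameterizations can be combined without losing
finite descriptions of closures. Under every continuous t-norm, finite regular
theories map regular sets to regular sets, and for rational data this gives a
decision procedure for entailment. The reason is a general property of
one-counter games, which holds for real weights and any parity condition.

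Several questions remain open. Our algorithm finds one of its constants by
search and then examines a large list of candidates, and we give no bound on
its complexity. We have used multiples by all degrees, which corresponds to
the identity hedge; other hedges, and t-norms which are only left-continuous,
are not covered. Finally, Theorem~\ref{th:main} shows that saturating the
consequents of a finite regular theory gives a regular theory. This suggests
regular formulas as a language for bases of dependencies in graded temporal
data.

\end{document}
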